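\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\oh}{\overline{h}}
\newcommand{\og}{\overline{g}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oy}{\overline{y}}
\begin{document}
\title{Large Deviations for Two Timescale Stochastic Approximation\\ with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that the slow iterates of a two timescale stochastic approximation follow a given path over a finite horizon. The increments are bounded and Lipschitz, the controlled Markov noise has finitely many states, and the fast iterates are confined to a compact convex set. If the fast noise is nondegenerate, we prove a sample path large deviation principle for all but countably many noise amplitudes, with no stability assumption on the fast differential equation. If instead every fast update comes from a contraction, the principle holds for the algorithm as given. This includes asynchronous updates when the square of the fast step size is negligible against the slow one. The speed is the reciprocal of the slow step size, and the rate function does not depend on the fast step size. For synchronous contractions the rate function is an action functional. In general it is not: the cost of a path segment can depend on the earlier path, even when the mean fields are linear and stable. We also show that the principle can fail at an exceptional amplitude.
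\end{abstract}

\section{Introduction}
The scheme of Robbins and Monro \cite{RM} searches for a zero of a function by taking small steps along noisy evaluations of it. When time is measured by the sum of the step sizes, its iterates track an ordinary differential equation (o.d.e.). The two timescale version \cite{Bor97} couples a fast iterate $x_n$, with step size $a(n)$, to a slow iterate $y_n$, with step size $b(n)\ll a(n)$. Its analysis rests on eliminating the fast variable. One shows that $x_n$ stays near an equilibrium $\lambda(y_n)$, so that $y_n$ tracks a reduced o.d.e.

Faizal and Borkar \cite{FB} asked how the slow iterates deviate from a trajectory of this o.d.e., and what part the fast iterates play in the deviation. They considered typical fluctuations. We take up the same question for deviations of order one, which are the ones that can carry an algorithm out of a domain of attraction.

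We find that one half of the usual picture survives and the other does not. Under the conditions of Theorems \ref{thm:main} and \ref{thm:contr}, the slow iterates satisfy a large deviation principle (LDP): they follow a path $\psi$ with probability about $\exp(-I(\psi)/b(n))$. The fast \emph{step size} has disappeared from this expression. The fast \emph{variable}, however, cannot be eliminated. During a rare event it is held on periodic orbits away from $\lambda(y)$. Bounded noise may be strong enough to hold it on an orbit and too weak to bring it there. The available orbits then depend on where the slow variable has been, and $I$ has memory (Theorem \ref{thm:ex}).

The main step of the proof cuts an arbitrary sample path of the fast iterates into nearly closed pieces and closes them exactly. A closed piece can be repeated any number of times, which is why the ratio $b(n)/a(n)$ drops out. When the fast noise is nondegenerate, we close the pieces by raising the noise amplitude slightly. Monotonicity shows that this costs nothing outside a countable set of amplitudes. When the fast update is a contraction, we close them by a fixed point argument and leave the amplitude unchanged.

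\subsection{Prior work}
Central limit theorems for two timescale schemes appear in \cite{KT,MP,HDE}. Functional versions were studied in \cite{FB}, with both iterates normalized by $\sqrt{a(n)}$, and in \cite{HLLZ}, where the slow error near an equilibrium is normalized by $\sqrt{b(n)}$. On that scale, independence from $a(n)$ requires regularity of the drift and a restriction on the step sizes \cite{HLLZ,SA}. We take the model from \cite{FB} but use none of its results. Concentration inequalities were proved in \cite{BP} and, for projected iterations with Markov noise, in \cite{SBM}. These are upper bounds and do not identify a rate function.

For a single timescale, the LDP goes back to \cite{Dup,DK}. The closest result for stochastic approximation is that of Hult, Lindhe, Nyquist and Wu \cite{HLNW}, who treat one timescale with decreasing steps and controlled Markov noise.

In the large deviation theory of averaging \cite{Kif,KS}, the fast process has noise of order one. Here $x_n$ has vanishing noise on its own clock. For diffusions, the corresponding regime was studied by Dupuis and Spiliopoulos \cite{DS} and by Bardi, Cesaroni and Ghilli \cite{BCG}. Nondegenerate Brownian noise can steer the fast variable anywhere, and the rate functions in those works are action functionals. Bounded noise gives no such controllability.

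Several of our tools have earlier sources. Replacing a fast controlled variable by its long run averages is the averaging method of singularly perturbed control \cite{Gai}. The countable exceptional set is modelled on the comparison of control sets with chain control sets as the control range grows \cite{CK}. We also use the method of types \cite{Whi,Csi} and maximum norm estimates for asynchronous iterations \cite{Tsi}.

\subsection{Problem description}
Let $z_k=(x_k,y_k)\in\R^{d_1}\times\R^{d_2}$ evolve by
\begin{align}
x_{k+1}&=x_k+a(k)\big(h(x_k,y_k,Y_k)+M^f_{k+1}\big),\label{eq:fast}\\
y_{k+1}&=y_k+b(k)\big(g(x_k,y_k,Y_k)+M^s_{k+1}\big).\label{eq:slow}
\end{align}
The Markov noise $Y_k$ takes values in a finite set $S$ and has transition probabilities $p_{z_k}(\cdot|\cdot)$. The martingale differences are functions of $(z_k,Y_k,\xi_{k+1})$, where the $\xi_k$ are i.i.d.\ with law $\m$ on a Polish space $\Xi$. We write the two brackets as
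\[
V(z_k,Y_k,\xi_{k+1}),\qquad V=(F,G).
\]
Let $\pi_z$ be the stationary law of $p_z$, and let $\oV(z)=(\oh(z),\og(z))$ be the mean of $V(z,\cdot,\cdot)$ under $\pi_z\otimes\m$. The total noise is $W=V-\oV$. The \emph{scheme with noise amplitude} $\sigma>0$ is obtained by replacing $V$ with
\[
V_\sigma=(F_\sigma,G_\sigma)=\oV+\sigma W .
\]
All these schemes have the same mean fields, and $\sigma=1$ gives \eqref{eq:fast}--\eqref{eq:slow}.

Fix a horizon $T>0$. We start the scheme at time $n$ from a deterministic state $(z_n,Y_n)$, where $z_n\to(x^\circ,y^\circ)$ and $x_n$ belongs to the set $D$ specified below. Let $\oy^n\in C([0,T];\R^{d_2})$ be the linear interpolation that takes the value $y_k$ at time $\sum_{l=n}^{k-1}b(l)$. We study the law of $\oy^n$ as $n\to\infty$.

\subsection{Technical assumptions}
The first three assumptions hold throughout.
\begin{enumerate}[label=(A\arabic*)]
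\item The step sizes are positive, $a(n)\to0$, $b(n)/a(n)\to0$, and
\[
\frac1{a(n+1)}-\frac1{a(n)}\to0,\qquad \frac1{b(n+1)}-\frac1{b(n)}\to\vartheta\in[0,\infty).
\]
\item $V$ is bounded and measurable, and Lipschitz in $z$ uniformly in $(i,\xi)$.
\item Given the past $\F_k$, the variables $\xi_{k+1}$ and $Y_{k+1}$ are independent with laws $\m$ and $p_{z_k}(\cdot|Y_k)$. There is a strongly connected directed graph on $S$ such that $p_z(i'|i)=0$ off its edges. On its edges, $\log p_z(i'|i)$ is bounded and Lipschitz in $z$.
\item (Confinement.) There are a compact convex set $D$ and numbers $a_0,\bar\sigma>0$ such that $x+a_0F_{\bar\sigma}(x,y,i,\xi)\in D$ for all $x\in D$ and all $y,i,\xi$.
\item (Nondegenerate fast noise.) For the chain with $z$ frozen, the matrix
\[
Q_f(z)=\lim_{k\to\infty}\frac1k\,\mathrm{Cov}\Big(\sum_{l<k}F(z,Y_l,\xi_{l+1})\Big)
\]
is positive definite, uniformly in $z$.
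\item (Contraction; used in place of (A4) and (A5).) The vector $x$ splits into components $x^1,\dots,x^Q$, each with its own norm, and $\|x\|=\max_q\|x^q\|$. There are a closed ball $D$ for this norm, sets $S^q\subset S$ and $\kappa<1$ such that
\[
F^q(z,i,\xi)=\mathbf 1\{i\in S^q\}\big(\Psi^q(z,i,\xi)-x^q\big),\qquad x\in D,
\]
where each $\Psi(\cdot,y,i,\xi)$ is a $\kappa$-contraction of $D$ into itself. The scheme is \emph{synchronous} if $S^q=S$ for all $q$.
\end{enumerate}

\begin{remark}
(A1) holds for $a(n)=C_1n^{-\alpha}$ and $b(n)=C_2n^{-\beta}$ with $0<\alpha<\beta\le1$. If $\alpha>1/2$, then also $a(n)^2=o(b(n))$. By (A2) and (A3), $\oV$ is bounded and Lipschitz. By convexity, (A4) passes to every $\sigma\le\bar\sigma$ and keeps $x_k$ in $D$ for large $n$. Assumption (A6) implies (A4) with $\bar\sigma=1$. The slow noise may be degenerate or absent.
\end{remark}

\begin{remark}
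Discounted tabular Q-learning and TD(0), with bounded rewards and a common step size for all entries, have the form (A6). There $Y_k$ is the current transition and $\kappa$ is the discount factor. The rewards and the sampling policy may depend on the slow variable, subject to (A2) and (A3).
\end{remark}

\subsection{Notation}\label{sec:not}
A \emph{control} is a probability law $\nu$ on $S\times\Xi\times S$ whose first and third marginals agree and whose relative entropy
\[
\ell(z,\nu)=\mathrm{KL}\big(\nu\,\big\|\,\nu_1(i)\,\m(d\xi)\,p_z(i'|i)\big)
\]
is finite. Here $\nu_1$ is the first marginal. A control describes a possible local statistic of $(Y_k,\xi_{k+1},Y_{k+1})$. We write $V_\sigma(z,\nu)=\int V_\sigma(z,i,\xi)\,d\nu$, and similarly for $W$. The function $\ell$ is convex in $\nu$. Both $\ell$ and $V_\sigma$ are Lipschitz in $z$, uniformly in $\nu$.

Fix $\sigma$. An \emph{arc at $y$} is a path $\chi:[0,\tau]\to\R^{d_1}$, $\tau\ge0$, with a measurable family of controls $\nu(s)$ such that
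\[
\dot\chi=F_\sigma(\chi,y,\nu),\qquad \int_0^\tau\ell(\chi,y,\nu)\,ds<\infty .
\]
We write $x\to_yx'$ if $x'$ is a limit of endpoints of arcs at $y$ that start from $x$. A \emph{loop} is an arc with $\tau>0$ and $\chi(\tau)=\chi(0)$. Its \emph{base} is $\chi(0)$, and its \emph{velocity} and \emph{cost} are
\[
w=\frac1\tau\int_0^\tau G_\sigma(\chi,y,\nu)\,ds,\qquad c=\frac1\tau\int_0^\tau\ell(\chi,y,\nu)\,ds .
\]

A \emph{$\sigma$-itinerary} consists of times $0=t_0<\dots<t_J=T$, a polygonal path $\phi$ with these nodes and $\phi(0)=y^\circ$, and a loop at $\phi(t_j)$ for each $j<J$. The bases $X_j$ and velocities $w_j$ of the loops must satisfy
\begin{equation}\label{eq:itin}
\dot\phi=w_j\ \text{ on }(t_j,t_{j+1}),\qquad X_{j-1}\to_{\phi(t_j)}X_j,\qquad X_{-1}=x^\circ .
\end{equation}
The second condition is the source of memory. The cost of the itinerary is $\sum_jc_j\int_{t_j}^{t_{j+1}}e^{\vartheta t}dt$, where $c_j$ is the cost of the $j$th loop. Its mesh is $\max_j(t_{j+1}-t_j)$. Define
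\[
I_\sigma^\delta(\psi)=\inf\{\text{cost of a $\sigma$-itinerary with mesh}\le\delta,\ \|\phi-\psi\|_\infty\le\delta\},\qquad I_\sigma=\sup_{\delta>0}I^\delta_\sigma .
\]
If $\|\psi'-\psi\|_\infty\le\delta$, then $I_\sigma(\psi')\ge I_\sigma^{2\delta}(\psi)$. Hence $I_\sigma$ is lower semicontinuous. It is infinite outside a compact set of Lipschitz paths, so its level sets are compact. Finally, put
\[
I_\sigma^+=\sup_{\sigma'>\sigma}I_{\sigma'},\qquad I_\sigma^-=\text{the lower semicontinuous envelope of }\inf_{\sigma'<\sigma}I_{\sigma'} .
\]

\subsection{Main results}
We say that \emph{the LDP holds with rate function $I$} if, for all open $O$ and closed $C$ in $C([0,T];\R^{d_2})$,
\begin{align}
\liminf_n b(n)\log P(\oy^n\in O)&\ge-\inf_OI,\label{eq:LB}\\
\limsup_n b(n)\log P(\oy^n\in C)&\le-\inf_CI.\label{eq:UB}
\end{align}
For comparison, the single timescale rate functions of \cite{DK,HLNW} are \emph{action functionals}. That is, on absolutely continuous paths with the given initial point they have the form $\int_0^TL(t,\psi,\dot\psi)\,dt$, with $L$ taking values in $[0,\infty]$.

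\begin{theorem}\label{thm:main}
Assume (A1)--(A5), and consider the scheme with amplitude $\sigma\in(0,\bar\sigma]$.
\begin{enumerate}[label=(\roman*)]
\item The lower bound \eqref{eq:LB} holds with $I_\sigma^-$, and the upper bound \eqref{eq:UB} holds with $I_\sigma^+$.
\item There is an at most countable set $\Sigma$ such that $I_\sigma^-=I_\sigma^+=I_\sigma$ for $\sigma\notin\Sigma$. For these amplitudes the LDP holds with rate function $I_\sigma$.
\end{enumerate}
The set $\Sigma$ may depend on the model, on $T$ and on $(x^\circ,y^\circ)$. Both $\Sigma$ and $I_\sigma$ depend on the step sizes only through $\vartheta$.
\end{theorem}

The fast o.d.e.\ $\dot x=\oh(x,y)$ is arbitrary here. It may have several equilibria, cycles or chaotic sets. For contractions no amplitude needs to be varied.

\begin{theorem}\label{thm:contr}
Assume (A1)--(A3) and (A6), and let $\sigma=1$.
\begin{enumerate}[label=(\roman*)]
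\item If $a(n)^2=o(b(n))$, or if the scheme is synchronous, then the LDP holds with rate function $I_1$.
\item Suppose the scheme is synchronous. Let $\bar L(y,\cdot)$ be the lower semicontinuous envelope of the infimal cost of a loop at $y$, lying in $D$, with given velocity. Then $\bar L(y,\cdot)$ is convex, and
\[
I_1(\psi)=\int_0^Te^{\vartheta t}\bar L(\psi,\dot\psi)\,dt
\]
for absolutely continuous $\psi$ with $\psi(0)=y^\circ$. For other $\psi$, $I_1(\psi)=\infty$.
\end{enumerate}
\end{theorem}

The next theorem shows that the memory and the exceptional set both occur.

\begin{theorem}\label{thm:ex}\
\begin{enumerate}[label=(\roman*)]
\item There is a model satisfying (A2)--(A5) with $\bar\sigma=2$ for which $I_\sigma$ is not an action functional for any $\sigma\in[1,2]\setminus\Sigma$. Its noise has smooth, uniformly positive definite covariance, and $\oh=-x$, $\og=x-y$ throughout the range of the iterates.
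\item There is an asynchronous model covered by Theorem \ref{thm:contr}(i) for which $I_1$ is not an action functional.
\item There is a model satisfying (A2)--(A5) with $\bar\sigma=1$, whose fast o.d.e.\ has a globally asymptotically stable equilibrium, with the following property. At $\sigma=1$, for all $a(n)=n^{-\alpha}$ and $b(n)=n^{-\beta}$ with $0<\alpha<\beta<1$, no function $I$ satisfies both \eqref{eq:LB} and \eqref{eq:UB}.
\end{enumerate}
\end{theorem}

We have no general test for whether a given amplitude belongs to $\Sigma$. Unbounded noise and unconfined fast iterates are outside the scope of this paper.

\section{Proofs}
This section proves Theorem \ref{thm:main}. The letter $K$ denotes constants that depend only on the model, $T$, $\vartheta$ and the amplitudes under consideration. They never depend on $n$, on an itinerary, or on the small parameters $\eta,\delta$. Constants $K_\eta$ may depend on $\eta$. Terms $o(1)$ are deterministic and refer to $n\to\infty$ with everything else fixed.

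\subsection{Preliminaries}
\subsubsection{Blocks and clocks}
Let $\bar a_n$ be the largest $a(k)$ used in the first $T+1$ units of slow time after $n$. Put $N=\lceil b(n)^{-1/2}\rceil$ if $a(n)^2=o(b(n))$, and $N=\lceil\bar a_n^{-1/2}\rceil$ otherwise. Divide the iterations into blocks of $N$ steps, starting at $k=n,n+N,\dots$, until slow time $T$ is covered. Let $A_k$ and $B_k$ be the sums of $a(l)$ and of $b(l)$ over the block starting at $k$. Its velocity is
\[
v_k=\Big(\frac{x_{k+N}-x_k}{A_k},\ \frac{y_{k+N}-y_k}{B_k}\Big).
\]
The block starts at fast time $s_k=\sum_{l=n}^{k-1}a(l)$. Let $t(s)$ be the slow time elapsed at fast time $s$, interpolated linearly on each block, and let $t(s_T)=T$. Functions of $s$ will also be regarded as functions of $t$.

By (A1), $\log(a(l)/a(l+1))=o(a(l))$ and $\log(b(l)/b(l+1))=(\vartheta+o(1))b(l)$. Thus the blocks contain at most $K/b(n)$ steps in all, $N\to\infty$, and $N\bar a_n\to0$. Moreover, uniformly over the blocks,
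\begin{equation}\label{eq:clock}
t'(s)\to0,\qquad \frac{t'(s)}{t'(\tilde s)}\to1\ \text{ for bounded }|s-\tilde s|,\qquad b(n)N=(1+o(1))\int_{\rm block}e^{\vartheta t}dt .
\end{equation}
If $a(n)^2=o(b(n))$, we also have
\begin{equation}\label{eq:sT}
s_T\le K\bar a_n/b(n)=o(N).
\end{equation}

\subsubsection{The statistics of one block}
The iterates stay in a fixed compact set $\mathcal K$. Fix $\eta\in(0,1)$. By (A2) and the Arzel\`a--Ascoli theorem, $\Xi$ splits into finitely many measurable cells such that, for all $z\in\mathcal K$ and $i\in S$, the function $V_\sigma(z,i,\cdot)$ varies by at most $\eta$ on each cell. Discard the cells of $\m$-measure zero.

Regard the triples $(i,C,i')$, where $C$ is a cell and $(i,i')$ an edge, as the edges of a finite multigraph on $S$. A control $\nu$ induces a circulation $[\nu]$ on this multigraph. Conversely, we identify a measure on its edges with the measure on $S\times\Xi\times S$ under which $\xi$ has law $\m(\cdot|C)$ given $(i,C,i')$. Call such measures \emph{coarse}. For a coarse measure $\varpi$ of mass at most one, the formula
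\[
\ell(z,\varpi)=\sum\varpi(i,C,i')\log\frac{\varpi(i,C,i')}{\varpi_1(i)\m(C)p_z(i'|i)}
\]
extends $\ell$. This extension is homogeneous of degree one, uniformly continuous, and bounded by a constant $\ell_\eta$.

A block traces a walk in the multigraph. Its \emph{type} $\varpi_k$ is the empirical distribution of the edges of that walk. We say that the block \emph{follows} $\nu$ if $\|\varpi_k-[\nu]\|_1\le R_\eta/N$, where $R_\eta$ is the constant in the next lemma. Under (A6), let $f^q(\nu)=\nu_1(S^q)$ be the update frequency of component $q$.

\begin{lemma}\label{lem:types}
There is $R_\eta$ such that the following hold for every block when $n$ is large.
\begin{enumerate}[label=(\alph*)]
\item The block a.s.\ follows a coarse control $\hat\nu_k$, determined by its walk, and $E[e^{N\ell(z_k,\hat\nu_k)}|\F_k]\le e^{N\eta}$.
\item For every $\F_k$-measurable control $\nu$, $P(\text{the block follows }\nu\,|\,\F_k)\ge e^{-N(\ell(z_k,\nu)+\eta)}$.
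\item If the block follows $\nu$, then $|v_k-V_\sigma(z_k,\nu)|\le K\eta$. Under (A6) with $\sigma=1$, the fast components also satisfy $\|v_k^q-F^q(z_k,\nu)\|\le K\eta f^q(\nu)+K_\eta/N$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:types}.

\subsubsection{Raising the amplitude}
\begin{lemma}\label{lem:slack}
Assume (A5), and let $0<\sigma_1<\sigma_2$. There is $r_0>0$ such that, for every $z$, every control $\nu$ and every $e\in\R^{d_1}$ with $|e|\le r_0$, some control $\nu'$ satisfies
\[
F_{\sigma_2}(z,\nu')=F_{\sigma_1}(z,\nu)+e,\quad |G_{\sigma_2}(z,\nu')-G_{\sigma_1}(z,\nu)|\le K|e|,\quad \ell(z,\nu')\le\ell(z,\nu)+K|e| .
\]
The control $\nu'$ depends measurably on $(z,\nu,e)$.
\end{lemma}
The proof is in Appendix \ref{app:slack}. Taking $e=0$ shows that every $\sigma_1$-itinerary gives a $\sigma_2$-itinerary with the same nodes and path and no greater cost. Hence $I_\sigma$ is nonincreasing in $\sigma$.

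\subsection{Broad overview of the proof of Theorem \ref{thm:main}}
Lemma \ref{lem:types}(a) attaches a cost to each sample path, and a large cost is exponentially unlikely. For the upper bound, we turn each sample path into an itinerary of nearly the same cost at an amplitude $\sigma'>\sigma$. For the lower bound, we make the scheme follow an itinerary at an amplitude $\sigma'<\sigma$ and use the spare amplitude to correct errors. Monotonicity in the amplitude then matches the two bounds.

\subsection{The upper bound}\label{sec:upper}
Fix $\sigma'>\sigma$ and a small $\eta$.

\medskip\noindent\emph{Step 1: the cost of a sample path.}
Let $\hat x(s),\hat y(s)$ interpolate the iterates linearly between the starts of the blocks, and let $\hat\nu(s)=\hat\nu_k$ on block $k$. Then $\|\hat y-\oy^n\|_\infty=o(1)$, and Lemma \ref{lem:types}(c) gives
\begin{equation}\label{eq:approx}
\Big|\frac{d\hat x}{ds}-F_\sigma(\hat x,\hat y,\hat\nu)\Big|+\Big|\frac{d\hat y}{dt}-G_\sigma(\hat x,\hat y,\hat\nu)\Big|\le K\eta .
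\end{equation}
Put $\mathcal C_n=\int_0^Te^{\vartheta t}\ell(\hat x,\hat y,\hat\nu)\,dt$. By \eqref{eq:clock}, $\mathcal C_n\le b(n)N\sum_k\ell(z_k,\hat\nu_k)+o(1)$. Lemma \ref{lem:types}(a), successive conditioning and Markov's inequality yield, for large $n$ and all $c$,
\begin{equation}\label{eq:cost}
P(\mathcal C_n\ge c)\le\exp\big(-(c-K\eta)/b(n)\big).
\end{equation}

\medskip\noindent\emph{Step 2: nearly closed pieces.}
Let $\rho\in(0,\eta]$ depend only on $\eta$. Partition $D$ into $J_\rho$ sets of diameter at most $\rho$, and fix an integer $\tau\ge J_\rho(1+\ell_\eta)/\eta$. Cut $[1,s_T]$ into windows of length $\tau$ and a shorter remainder.

In each window, let $p$ be its left endpoint. Let $p'$ be the last integer time in the window at which $\hat x$ lies in the same set as $\hat x(p)$. Unless $p'$ is the right endpoint, repeat with $p'+1$ in place of $p$. Different rounds use different sets, so there are at most $J_\rho$ rounds. The intervals $[p,p']$ therefore cover the window except for a length of at most $J_\rho$.

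List the intervals with $p'>p$, from all windows and in order, as $[p_j,p_j']$, $0\le j<J$. Every window contains at least one, and
\[
1\le p_j'-p_j\le\tau,\qquad |\hat x(p_j')-\hat x(p_j)|\le\rho .
\]
Put $p_{-1}=0$, $t_0=0$, $t_j=t(p_j)$ for $0<j<J$, and $t_J=T$. The mesh of this partition is $o(1)$. By \eqref{eq:clock}, the set $\mathcal N$ of slow times outside all the intervals $[t(p_j),t(p_j')]$ has measure
\begin{equation}\label{eq:gap}
|\mathcal N|\le K\eta/(1+\ell_\eta).
\end{equation}
Let $\bar w_j$ and $\bar c_j$ be the averages of $G_\sigma(\hat x,\hat y,\hat\nu)$ and $\ell(\hat x,\hat y,\hat\nu)$ over $s\in[p_j,p_j']$.

\medskip\noindent\emph{Step 3: closing the pieces.}
We build a $\sigma'$-itinerary recursively. Suppose it is defined up to time $t_j$. Put
\[
r_j=\eta+\max_{i\le j}\big|(\phi-\hat y)|_{t=t_i}\big|,
\]
so that $|\phi(t_j)-\hat y(s)|\le r_j$ for $s\in[p_{j-1},p_j']$ when $n$ is large. We claim that, if $r_j$ is below a fixed positive constant, there is a loop at $\phi(t_j)$ with
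\begin{equation}\label{eq:close}
X_{j-1}\to_{\phi(t_j)}X_j,\qquad |w_j-\bar w_j|\le Kr_j,\qquad c_j\le\bar c_j+Kr_j .
\end{equation}

Take $\rho=\eta$ and $X_j=\hat x(p_j)$. The curve
\[
\chi(s)=\hat x(s)-\frac{s-p_j}{p_j'-p_j}\big(\hat x(p_j')-\hat x(p_j)\big),\qquad p_j\le s\le p_j',
\]
is closed. It differs from $\hat x$ by at most $\eta$ in position and in derivative. Hence \eqref{eq:approx} gives $|\dot\chi-F_\sigma(\chi,\phi(t_j),\hat\nu)|\le Kr_j$. Applying Lemma \ref{lem:slack} at each $s$ turns $\chi$ into a loop at amplitude $\sigma'$ with the required velocity and cost.

The same lemma turns the restriction of $\hat x$ to $[p_{j-1},p_j]$ into an arc at $\phi(t_j)$ from $X_{j-1}$ to $X_j$. For $j=0$ we first add $(1-s)^+(x^\circ-x_n)$ to $\hat x$. This proves \eqref{eq:close}.

\medskip\noindent\emph{Step 4: conclusion.}
Extend $\phi$ to $[t_j,t_{j+1}]$ with slope $w_j$. By \eqref{eq:clock} and \eqref{eq:approx}, the mean slope of $\hat y$ on $[t(p_j),t(p_j')]$ is within $K\eta$ of $\bar w_j$. Therefore
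\[
r_{j+1}\le r_j+Kr_j(t_{j+1}-t_j)+K|\mathcal N\cap[t_j,t_{j+1}]| .
\]
The discrete Gronwall inequality gives $r_j\le K\eta$. For small $\eta$ the construction thus continues up to time $T$, and $\|\phi-\oy^n\|_\infty\le K\eta$. By \eqref{eq:clock}, \eqref{eq:gap} and \eqref{eq:close}, the itinerary costs at most
\[
\mathcal C_n+K\ell_\eta|\mathcal N|+K\eta\le\mathcal C_n+K\eta .
\]
Now fix $\psi$ and $\delta>0$. For small $\eta$ and large $n$, the event $\|\oy^n-\psi\|_\infty\le\delta/2$ forces $\mathcal C_n\ge I^\delta_{\sigma'}(\psi)-K\eta$. Use \eqref{eq:cost} and let $\eta\to0$ to get
\begin{equation}\label{eq:localUB}
\limsup_nb(n)\log P(\|\oy^n-\psi\|_\infty\le\delta/2)\le-I^\delta_{\sigma'}(\psi).
\end{equation}
All paths $\oy^n$ lie in one compact set of Lipschitz functions. Covering its intersection with $C$ by finitely many such balls gives \eqref{eq:UB} with $\sup_{\delta>0,\sigma'>\sigma}I^\delta_{\sigma'}=I_\sigma^+$.

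\subsection{The lower bound}\label{sec:lower}
Fix $\sigma'<\sigma$ and a $\sigma'$-itinerary with path $\phi$, cost $\mathcal C$ and mesh at most $\delta$. Take $\eta=\delta$. We show that, for all $\delta$ below a constant that does not depend on the itinerary,
\begin{equation}\label{eq:localLB}
\liminf_nb(n)\log P(\|\oy^n-\phi\|_\infty\le K\delta)\ge-\mathcal C-K\delta .
\end{equation}
Letting $\delta\to0$ then gives \eqref{eq:LB} with $I_{\sigma'}$ for every $\sigma'<\sigma$, and hence with $I^-_\sigma$.

\medskip\noindent\emph{Step 1: a reference path.}
For each $j$ choose an arc at $\phi(t_j)$ from $X_{j-1}$ to a point within $\delta/J$ of $X_j$. In stage $j$, run this arc, jump to $X_j$, and repeat the $j$th loop until the first end of a period at which $t(s)\ge t_{j+1}$. Repeat the last loop indefinitely.

This defines a deterministic path $\chi(s)$ and controls $\nu(s)$. The jumps of $\chi$ have total size at most $\delta$. Put $\upsilon(s)=\phi(t_j)$ during stage $j$. There are finitely many arcs and loops, all independent of $n$. By \eqref{eq:clock}, the arcs take slow time $o(1)$, and $t'$ is asymptotically constant on each period. Thus, uniformly in $t\le T$,
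\begin{equation}\label{eq:ref}
y^\circ+\int_0^tG_{\sigma'}(\chi,\upsilon,\nu)\,dt\to\phi(t),\qquad \int_0^Te^{\vartheta t}\ell(\chi,\upsilon,\nu)\,dt\to\mathcal C .
\end{equation}
The part of the last block beyond $T$ contributes $o(1)$ to both integrals.

For a block $k$, let $\bar\nu_k$, $(u_k,w_k)$ and $c_k$ be the block averages of $\nu$, $V_{\sigma'}(\chi,\upsilon,\nu)$ and $\ell(\chi,\upsilon,\nu)$. Put
\[
d_k=x_k-\chi(s_k),\qquad r_k=\delta+\max_{l\le k}|y_l-\phi(t(s_l))|,
\]
the maximum being over starts of blocks. On the block, $|\chi(s)-\chi(s_k)|+|\upsilon(s)-y_k|\le Kr_k$. By the Lipschitz bounds and the convexity of $\ell$,
\begin{equation}\label{eq:avg}
|V_{\sigma'}(z_k,\bar\nu_k)-(u_k,w_k)|\le K(r_k+|d_k|),\qquad \ell(z_k,\bar\nu_k)\le c_k+K(r_k+|d_k|).
\end{equation}

\medskip\noindent\emph{Step 2: steering the fast iterates.}
We claim that there are $\F_k$-measurable controls $\nu_k'$ with the following property. If every earlier block has followed its control, and $r_k$ is below a fixed positive constant, then
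\begin{equation}\label{eq:steer}
|G_\sigma(z_k,\nu_k')-w_k|\le Kr_k,\qquad \ell(z_k,\nu_k')\le c_k+Kr_k .
\end{equation}
While $r_k+|d_k|$ is small, \eqref{eq:avg} and Lemma \ref{lem:slack} provide $\nu_k'$ with $F_\sigma(z_k,\nu_k')=u_k-d_k$. This control satisfies \eqref{eq:steer} with $r_k+|d_k|$ in place of $r_k$. If the block follows it, Lemma \ref{lem:types}(c) gives
\[
|d_{k+N}|\le(1-A_k)|d_k|+KA_k\delta+\iota_k,
\]
where $\iota_k$ is the total size of the jumps of $\chi$ in the block. Since $\sum_k\iota_k\le\delta$ and $x_n\to x^\circ$, induction gives $|d_k|\le K\delta$. This proves the claim.

\medskip\noindent\emph{Step 3: conclusion.}
If the blocks before $k$ follow their controls, then \eqref{eq:ref}, \eqref{eq:steer} and Lemma \ref{lem:types}(c) give
\[
r_k\le\delta+o(1)+K\sum_{l<k}B_lr_l .
\]
Hence $r_k\le K\delta$, and for small $\delta$ Step 2 applies to every block. If all blocks follow their controls, then $\|\oy^n-\phi\|_\infty\le K\delta$. By Lemma \ref{lem:types}(b), this has probability at least $\exp(-N\sum_k(c_k+K\delta))$. Now \eqref{eq:clock} and \eqref{eq:ref} give \eqref{eq:localLB}. This completes the proof of part (i).

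\subsection{Characterizing the rate function}
Let $\mathcal O$ be a countable base of open sets of $C([0,T];\R^{d_2})$. For $O\in\mathcal O$, the function $\sigma\mapsto\inf_OI_\sigma\in[0,\infty]$ is nonincreasing, so it has at most countably many discontinuities. Let $\Sigma$ be the union of these sets over $\mathcal O$. Lower semicontinuity gives $I_\sigma(\psi)=\sup_{O\ni\psi}\inf_OI_\sigma$, and so
\[
I^+_\sigma(\psi)=\sup_{O\ni\psi}\ \sup_{\sigma'>\sigma}\ \inf_OI_{\sigma'},\qquad I^-_\sigma(\psi)=\sup_{O\ni\psi}\ \inf_{\sigma'<\sigma}\ \inf_OI_{\sigma'} .
\]
For $\sigma\notin\Sigma$ both equal $I_\sigma(\psi)$. This proves Theorem \ref{thm:main}. \qed

\section{The case when the fast update is a contraction}
We now prove Theorem \ref{thm:contr}. Assumption (A5) and the change of amplitude were used only to obtain \eqref{eq:close} and \eqref{eq:steer}. For part (i) it is therefore enough to prove these two statements under (A6) with $\sigma'=\sigma=1$.

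A component that is rarely updated contracts very little, so small errors could accumulate over the long fast time $s_T$. The second estimate in Lemma \ref{lem:types}(c) prevents this, because its main term is proportional to the update frequency. Let $\beta_n=K_\eta/N$ be its remaining term. If $a(n)^2=o(b(n))$, then \eqref{eq:sT} gives
\begin{equation}\label{eq:beta}
\beta_ns_T\to0 .
\end{equation}
In the synchronous case $f^q\equiv1$. We can then absorb that term into $K\eta$ and take $\beta_n=0$.

\begin{lemma}\label{lem:comp}
Fix $y$ and $r\ge0$, and let $\nu(s)$, $0\le s\le\tau$, be measures of mass at most one. Suppose that $\chi,\tilde\chi$ are absolutely continuous paths in $D$ with
\[
\dot\chi=F(\chi,y,\nu),\qquad \|\dot{\tilde\chi}^q-F^q(\tilde\chi,y,\nu)\|\le rf^q(\nu)+\beta(s)\quad\text{for all }q,
\]
where $\beta\ge0$. Put $d=\chi-\tilde\chi$, $\mu^q=\int_0^\tau f^q(\nu)\,ds$ and $\bar\beta=\int_0^\tau\beta\,ds$. Then
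\begin{align}
\sup_s\|d(s)\|&\le E:=\max\{\|d(0)\|,\,r/(1-\kappa)\}+\bar\beta,\label{eq:c1}\\
\|d^q(\tau)\|&\le e^{-\mu^q}\|d^q(0)\|+(1-e^{-\mu^q})(\kappa E+r)+\bar\beta .\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
By (A6), $\|\dot d^q+f^qd^q\|\le f^q(\kappa\|d\|+r)+\beta$. Hence, almost everywhere,
\begin{equation}\label{eq:c3}
\frac d{ds}\|d^q\|\le f^q\big(-\|d^q\|+\kappa\|d\|+r\big)+\beta .
\end{equation}
If $\|d^q\|=\|d\|\ge r/(1-\kappa)$, the right side is at most $\beta$. This gives \eqref{eq:c1}. Integrating \eqref{eq:c3} with $\|d\|\le E$ gives \eqref{eq:c2}.
\end{proof}

All arcs that start in $D$ remain in $D$, since $x+F(x,y,\nu)\in D$ for $x\in D$.

\subsection{Closing the pieces}
We prove \eqref{eq:close}. Let $\gamma_0\le\eta$ be small, depending only on $\eta$. Put $\gamma_l=\eta^l\gamma_0$, and take $\rho=\gamma_{Q+1}$ in Step 2 of Section \ref{sec:upper}. The bases will no longer lie on $\hat x$, so we track $E_j=\|X_j-\hat x(p_j)\|$, with $E_{-1}=o(1)$. Put $y=\phi(t_j)$ and suppose $r_j\le1$. By Lemma \ref{lem:types}(c), on $[p_{j-1},p_j']$,
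\begin{equation}\label{eq:mult}
\|\dot{\hat x}^q-F^q(\hat x,y,\hat\nu)\|\le Kr_jf^q(\hat\nu)+\beta_n .
\end{equation}
First run the controls $\hat\nu$ over $[p_{j-1},p_j]$, starting from $X_{j-1}$. By \eqref{eq:c1}, the endpoint $X'$ satisfies
\begin{equation}\label{eq:transfer}
\|X'-\hat x(p_j)\|\le\max\{E_{j-1},Kr_j\}+\beta_n(p_j-p_{j-1}).
\end{equation}

The $Q$ numbers $\int_{p_j}^{p_j'}f^q(\hat\nu)\,ds$ miss at least one of the intervals $(\gamma_{l+1},\gamma_l]$, $0\le l\le Q$. Fix such an $l$. Call a component \emph{active} if its number exceeds $\gamma_l$, and \emph{idle} otherwise.

Decompose each circulation $\hat\nu(s)$ into simple cycles. Delete the cycles that meet $S^q$ for some idle $q$, and call what remains $\nu^0(s)$. A simple cycle has at most $|S|$ edges, so
\begin{equation}\label{eq:del}
\int_{p_j}^{p_j'}\|\hat\nu-\nu^0\|_1\,ds\le K\gamma_{l+1}.
\end{equation}
Under $\nu^0$, idle components do not move. Active components have $\mu^q\ge\gamma_l/2$ if $\eta$ is small.

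By \eqref{eq:c2} with $r=\beta=0$, the solution map of $\dot\chi=F(\chi,y,\nu^0)$ over $[p_j,p_j']$ is a strict contraction on the points of $D$ that share their idle components with $X'$. Let $X_j$ be its fixed point there. Iterating the map from $X'$ converges to $X_j$. A time change normalizes $\nu^0(s)$ to mass one, the intervals where it vanishes being dropped. We obtain a loop with base $X_j$, and $X_{j-1}\to_yX_j$.

Compare this periodic solution, before the time change, with $\hat x$. By \eqref{eq:mult} and \eqref{eq:del}, Lemma \ref{lem:comp} applies for large $n$ with the measures $\nu^0$, with $r=Kr_j$ and with $\bar\beta\le K\gamma_{l+1}$. The difference $d$ satisfies $\|d(p_j')-d(p_j)\|\le K\rho\le K\gamma_{l+1}$. For active $q$, \eqref{eq:c2} therefore gives
\[
\|d^q(p_j)\|\le\kappa E_j+Kr_j+\frac{K\gamma_{l+1}}{1-e^{-\gamma_l/2}}\le\kappa E_j+Kr_j .
\]
For idle $q$ we have $d^q(p_j)=(X'-\hat x(p_j))^q$. Considering the component that attains $E_j$, and using \eqref{eq:transfer}, we get
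\[
E_j\le\max\{E_{j-1},Kr_j\}+\beta_n(p_j-p_{j-1}).
\]
Since $r_j$ is nondecreasing, induction gives $E_j\le Kr_j+\beta_ns_T$. By \eqref{eq:beta} and \eqref{eq:c1}, the periodic solution stays within $Kr_j$ of $\hat x$. Together with \eqref{eq:del}, this gives $|w_j-\bar w_j|\le Kr_j$.

Finally, $\ell$ is bounded and uniformly continuous on coarse measures, so
\[
\ell(z,\nu^0)\le\ell(z,\hat\nu)+\eta+K_\eta\|\hat\nu-\nu^0\|_1 .
\]
By homogeneity, $c_j\le(\bar c_j+Kr_j+K_\eta\gamma_0)/(1-K\gamma_0)$. As $\bar c_j\le\ell_\eta$, this is at most $\bar c_j+Kr_j$ when $\gamma_0$ is small enough. This proves \eqref{eq:close}.

\subsection{Steering the fast iterates}
In Step 2 of Section \ref{sec:lower}, take $\nu_k'=\bar\nu_k$, and write $f^q=f^q(\bar\nu_k)$. Since $F^q$ vanishes off $S^q$, we have $\|u_k^q-F^q(\chi(s_k),y_k,\bar\nu_k)\|\le Kr_kf^q$. If the block follows $\bar\nu_k$, then Lemma \ref{lem:types}(c) and (A6) give
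\[
\|d_{k+N}^q\|\le(1-A_kf^q)\|d_k^q\|+A_kf^q(\kappa\|d_k\|+Kr_k)+A_k\beta_n+K\iota_k .
\]
Thus $\|d_{k+N}\|\le\max\{\|d_k\|,Kr_k\}+A_k\beta_n+K\iota_k$. Induction and \eqref{eq:beta} give $\|d_k\|\le Kr_k$. Now \eqref{eq:avg} gives \eqref{eq:steer}, and part (i) of Theorem \ref{thm:contr} is proved.

\subsection{Characterizing the rate function for synchronous updates}
Here $f^q\equiv1$. By \eqref{eq:c3}, every periodic family of controls has exactly one periodic solution in $D$. This solution attracts all others at rate $1-\kappa$, and it is Lipschitz in $y$ with a uniform constant. In particular, the reachability condition in \eqref{eq:itin} always holds for loops in $D$.

Let $\mathcal G(y)$ be the closure of the set of pairs $(w,c)$ such that some loop at $y$ in $D$ has velocity $w$ and cost at most $c$. It is the epigraph of $\bar L(y,\cdot)$, and it is Lipschitz in $y$ for the Hausdorff distance. It is also convex. To see this, concatenate many periods of the controls of one loop with many periods of those of another. The resulting periodic solution follows the two loops up to transients of bounded integral.

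Suppose $\psi$ has finite action, and divide $[0,T]$ into intervals $[t_j,t_{j+1}]$ of length at most $\delta$. By convexity, the average $(\bar w_j,\bar c_j)$ of $(\dot\psi,\bar L(\psi,\dot\psi))$ over the $j$th interval is within $K\delta$ of $\mathcal G(\psi(t_j))$. We can therefore choose loops at $\phi(t_j)$ recursively so that $|w_j-\bar w_j|$ and $c_j-\bar c_j$ are at most $K(\delta+|\phi(t_j)-\psi(t_j)|)$. Gronwall's inequality gives $\|\phi-\psi\|_\infty\le K\delta$. The cost of this itinerary is at most $e^{\vartheta\delta}$ times the action, plus $K\delta$. Hence $I_1(\psi)$ is at most the action.

Conversely, suppose $I_1(\psi)<\infty$, so that $\psi$ is Lipschitz and $\psi(0)=y^\circ$. The function $\bar H(y,\zeta)=\sup\{\zeta\cdot w-c:(w,c)\in\mathcal G(y)\}$ is finite and continuous. For a $C^1$ function $\zeta(t)$, every itinerary satisfies $c_j\ge\zeta(t)\cdot w_j-\bar H(\phi(t_j),\zeta(t))$. Integrating and letting $\delta\to0$ gives
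\[
I_1(\psi)\ge\int_0^Te^{\vartheta t}\big(\zeta\cdot\dot\psi-\bar H(\psi,\zeta)\big)\,dt .
\]
This extends to bounded measurable $\zeta$ by dominated convergence. Since $\bar L(y,\cdot)$ is the convex conjugate of $\bar H(y,\cdot)$, the supremum over $\zeta$ is the action. This proves Theorem \ref{thm:contr}. \qed

\begin{remark}
Rest points cannot replace loops, even here. Identify $\R^2$ with $\mathbb C$. Let $F=(-1+\mathrm i\omega)x+\xi$, with $\xi$ uniform on the unit circle, and let $G=|x|^2$. This is a synchronous contraction after $a(n)$ is rescaled by a constant. Controlled rest points satisfy $|x|^2\le1/(1+\omega^2)$. Yet $re^{\mathrm i\omega s}$ is a loop with velocity $r^2$ for every $r<1$.
\end{remark}

\section{Memory and exceptional amplitudes}
We prove Theorem \ref{thm:ex}. In each example the scheme starts at the origin, and $\xi',\xi''$ are independent symmetric signs. Unbounded coefficients are truncated outside a large compact set so that (A2) holds.

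The first two parts use the same observation. Suppose that $\psi$ is nonpositive up to some time and nonnegative afterwards. An action functional that is finite at $\psi$ and at the zero path is then finite at $\psi^+=\max(\psi,0)$.

\subsection{A barrier that opens and closes}
Choose a smooth function $\varsigma:\R^2\to[\frac12,5]$ with bounded derivatives such that $\varsigma(1,y)=\frac12$ for $y\ge-1$, and $\varsigma=5$ wherever $|x-1|\ge1$ or $y\le-2$. Let
\[
F=-x+\varsigma(x,y)\xi',\qquad G=x-y+\tfrac12\xi'',\qquad T=\log12 .
\]
Assumptions (A2)--(A5) hold with $D=[-10,10]$ and $\bar\sigma=2$. Let $\sigma\in[1,2]\setminus\Sigma$. Resting at $x=0$ shows that $I_\sigma(0)=0$.

Let $\psi$ solve $\dot\psi=-4-\psi$ from $\psi(0)=0$ until it reaches $-2$, at time $\log2$. Let it solve $\dot\psi=4-\psi$ afterwards, so that $\psi(T)=3$. For every $y$, the points $x=\pm4$ are rest points under the controls that give $\xi'$ the mean $\pm4/(5\sigma)$. These controls cost at most $\log2$. Moreover $0\to_0-4$, and $-4\to_y4$ for $y\le-2$. Euler polygons that switch from $-4$ to $4$ at their first node with $y\le-2$ are therefore itineraries. Hence $I_\sigma(\psi)<\infty$.

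For large $n$, the fast update is increasing in $x$. When $y\ge-1$ it maps $x=1$ to a point at most $1$. So, as long as the slow iterates have stayed above $-1$, we have $x_k\le1$, and consequently $y_k\le2$. A neighborhood of $\psi^+$ thus has probability zero, and \eqref{eq:LB} gives $I_\sigma(\psi^+)=\infty$. This proves (i). In this model, the slow iterate can rise above $2$ only after it has fallen below $-1$.

\subsection{A stale estimate}
Let the $Y_k$ be i.i.d.\ and uniform on $\{0,1\}$, and let $[y]$ be the projection of $y$ onto $D=[-1,1]$. Put
\[
F=Y([y]-x),\qquad G=\xi'-x,\qquad T=\tfrac32 .
\]
Then (A6) holds with $\kappa=0$, and $I_1(0)=0$. Let $\psi$ solve $\dot\psi=-1-\psi$ from $\psi(0)=0$ until it reaches $-\frac12$, and then rise with slope $\frac32$. It crosses zero before time $T$.

The descent is produced by the rest points $x=y$ with $\xi'=-1$. The ascent is produced by $Y=0$ and $\xi'=1$, which freezes $x$ at $-\frac12$. Hence $I_1(\psi)<\infty$.

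On the other hand, $x_k$ is a convex combination of $0$ and earlier values $[y_l]$. If the slow iterates stay above $-\gamma$, their slope is therefore at most $1+\gamma$. A neighborhood of $\psi^+$ again has probability zero, so $I_1(\psi^+)=\infty$. This proves (ii).

\subsection{An exceptional amplitude}
Write $[r]_p^q$ for the projection of $r$ onto $[p,q]$. Let $\omega(r)=r(3+\sin\log r)$ for $r>0$, and $\omega(r)=0$ otherwise. This function is Lipschitz and nondecreasing. With $x=(x',x'')$ and $T=\frac25$, put
\begin{align*}
F'&=-x'-[y]_0^1+\xi',\\
F''&=-x''+[x''-1]_0^2+\omega(x'+[y]_0^1-1)+\xi'',\\
G&=1+[x''-2]_0^1 .
\end{align*}
Assumptions (A2)--(A5) hold with $\bar\sigma=1$ and $D=[-2,1]\times[-1,6]$. The fast o.d.e.\ has the globally asymptotically stable equilibrium $(-[y]_0^1,0)$.

Put $\epsilon=b(n)/a(n)$ and $\varrho_n=3+\sin\log\epsilon$. Since $\beta<1$, we have $b(k)/a(k)=(1+o(1))\epsilon$ over the whole horizon. Also $y_k\in[0,1]$, so $u_k=x_k'+y_k$ satisfies
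\[
u_{k+1}=(1-a(k))u_k+a(k)\xi'_{k+1}+b(k)G(x_k'') .
\]

As long as $x''\le2$, this gives $u_k\le1+(1+o(1))\epsilon$. Then $\max(x''_k,1)$ grows by at most $a(k)\omega(u_k-1)\le(\varrho_n+o(1))b(k)$ in one step. Along a subsequence with $\varrho_n\to2$, it follows that $x''\le\frac95+o(1)$ throughout. Along this subsequence, $\oy^n(T)=T$ with probability one for large $n$.

Now take a subsequence with $\varrho_n\to4$, and suppose that all the signs equal $+1$. This event has probability at least $e^{-K/b(n)}$. After fast time $2\log(1/\epsilon)$, which is slow time $o(1)$, we have $u_k\ge1+(1-o(1))\epsilon$ and $x_k''\ge1-o(1)$. From then on, $x''$ gains at least $(4-o(1))b(k)$ per step while $x''\le3$, and it cannot fall back below $3$. Thus $x''\ge1+4t-o(1)$ at slow time $t$, and
\[
\oy^n(T)\ge T+\int_{1/4}^{2/5}(4t-1)\,dt-o(1)\ge T+0.04 .
\]

Both subsequences exist because $\log\epsilon=-(\beta-\alpha)\log n$. By the second one, \eqref{eq:UB} forces $I$ to be finite somewhere on the closed set $\{\psi(T)\ge T+0.04\}$. By the first one, \eqref{eq:LB} forces $I$ to be infinite on the open set $\{\psi(T)>T\}$. This contradiction proves (iii). \qed

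\section{A Concentration Bound}
We finish by relating the rate function to the reduced o.d.e. The following bound holds at every admissible amplitude and needs neither (A5) nor (A6).

\begin{theorem}\label{thm:conc}
Assume (A1)--(A4), and let $\sigma\le\bar\sigma$. Suppose that, for each $y$, all solutions of $\dot x=\oh(x,y)$ in $D$ converge to $\lambda(y)$, where $\lambda$ is Lipschitz. Let $y^*(\cdot)$ solve $\dot y=\og(\lambda(y),y)$ with $y(0)=y^\circ$. Then, for every $\gamma>0$,
\[
\limsup_nb(n)\log P(\|\oy^n-y^*\|_\infty\ge\gamma)<0 .
\]
In particular, if the LDP holds, its rate function vanishes only at $y^*(\cdot)$.
\end{theorem}
\begin{proof}
Let $u_z$ solve the Poisson equation $u_z(i)-\sum_{i'}p_z(i'|i)u_z(i')=\int W(z,i,\xi)\,\m(d\xi)$. By (A2) and (A3), it can be chosen bounded uniformly in $z$. The function $W(z,i,\xi)+u_z(i')-u_z(i)$ has mean $W(z,\nu)$ under a control $\nu$, and mean zero under $\nu_1\otimes\m\otimes p_z$. Pinsker's inequality gives $|W(z,\nu)|\le K\sqrt{\ell(z,\nu)}$. Hence \eqref{eq:approx} holds with $\oh,\og$ in place of $F_\sigma,G_\sigma$, with error $K(\eta+\sqrt\ell)$.

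Fix $\gamma'>0$. There is $\tau$ such that $\tau^{-1}\int_0^\tau|x(s)-\lambda(y)|\,ds\le\gamma'$ for all solutions of the fast o.d.e.\ in $D$ and all $y$ in the compact range of the slow iterates. Otherwise, a limit of occupation measures would give, for some $y$, an invariant probability on $D$ other than the point mass at $\lambda(y)$.

Compare $\hat x$ with such solutions on consecutive fast intervals of length $\tau$. Gronwall's inequality, \eqref{eq:clock} and the Cauchy--Schwarz inequality give, for large $n$,
\[
\int_0^T|\hat x-\lambda(\hat y)|\,dt\le K\gamma'+K_\tau\big(\eta+\sqrt{\mathcal C_n}\big),
\]
where $K_\tau$ does not depend on $\eta$. A second use of Gronwall's inequality gives a bound of the same form for $\|\oy^n-y^*\|_\infty$.

Choose $\gamma'$ with $K\gamma'\le\gamma/2$. For all small $\eta$, a deviation of size $\gamma$ then forces $\mathcal C_n\ge(\gamma/4K_\tau)^2$. This lower bound does not depend on $\eta$, so \eqref{eq:cost} with $\eta$ small enough proves the claim.
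\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:types}}\label{app:types}
Consider a walk of length $N$ from a given state. Suppose it uses each edge $e$ exactly $n_e$ times and leaves each state $i$ exactly $n_i$ times. The number of walks with this start and these counts lies between
\[
\frac{\prod_{i:n_i>0}(n_i-1)!}{\prod_en_e!}\qquad\text{and}\qquad\frac{\prod_in_i!}{\prod_en_e!}.
\]
This is the standard count of Markov types \cite{Whi,Csi}. A walk is determined by the order of its exits from each state, and every reordering that keeps the last exit from each state gives another walk.

Within a block, $|z_l-z_k|\le KN\bar a_n=o(1)$. By (A3), the conditional probability of a given walk is therefore $e^{o(N)}$ times the product of $\m(C)p_{z_k}(i'|i)$ over its edges. Stirling's formula gives
\begin{equation}\label{eq:type}
P(\varpi_k=\varpi\,|\,\F_k)=\exp\big(-N\ell(z_k,\varpi)+o(N)\big),
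\end{equation}
uniformly over the types $\varpi$ of walks starting from $Y_k$.

(a) Close the walk by appending at most $|S|$ edges, and let $\hat\nu_k$ be the type of the closed walk. It is a coarse control within $K/N$ of $\varpi_k$. Hence $\ell(z_k,\hat\nu_k)=\ell(z_k,\varpi_k)+o(1)$. There are only polynomially many types, so the claim follows from \eqref{eq:type}.

(b) Write the circulation $[\nu]$ as $\sum_\Gamma\alpha_\Gamma\mathbf 1_\Gamma$, where $\Gamma$ runs over the simple cycles of the multigraph and $\alpha_\Gamma\ge0$. Starting from $Y_k$, go round each $\Gamma$ exactly $\lfloor N\alpha_\Gamma\rfloor$ times, and join the cycles by paths of length less than $|S|$. Cut or extend the walk to length $N$. Its type $\varpi$ is within $R_\eta/N$ of $[\nu]$, for a constant $R_\eta$ that depends only on the multigraph. We take $R_\eta$ large enough to serve in (a) as well. Relative entropy does not increase under a measurable map, so
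\[
\ell(z_k,\varpi)\le\ell(z_k,[\nu])+o(1)\le\ell(z_k,\nu)+o(1).
\]
Now apply \eqref{eq:type}.

(c) Each coordinate of $v_k$ is an average of that coordinate of $V_\sigma(z_l,Y_l,\xi_{l+1})$, with weights $(1+o(1))/N$. Replace the weights by $1/N$, replace $z_l$ by $z_k$, and average $\xi_{l+1}$ over its cell. This gives $V_\sigma(z_k,\varpi_k)$ with an error of at most $K\eta$. Replacing $\varpi_k$ by $[\nu]$ costs $K_\eta/N$, and replacing $[\nu]$ by $\nu$ costs $K\eta$. This proves the first estimate.

Under (A6), only states in $S^q$ contribute to component $q$. The first and last errors then carry the factors $f^q(\varpi_k)$ and $f^q(\nu)$ respectively. Since $f^q(\varpi_k)\le f^q(\nu)+R_\eta/N$, the second estimate follows. \qed

\section{Proof of Lemma \ref{lem:slack}}\label{app:slack}
For $\zeta\in\R^{d_1+d_2}$, let $e^{\Lambda(z,\zeta)}$ be the Perron--Frobenius eigenvalue of the matrix with entries
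\[
p_z(i'|i)\int e^{\zeta\cdot W(z,i,\xi)}\,\m(d\xi),
\]
and let $\varphi$ be a positive right eigenvector. Let $\nu^{z,\zeta}$ be the stationary law of $(i,\xi,i')$ under the tilted kernel
\[
\m(d\xi)\,p_z(i'|i)\,e^{\zeta\cdot W(z,i,\xi)-\Lambda(z,\zeta)}\,\varphi(i')/\varphi(i).
\]
Differentiating the eigenvalue gives $W(z,\nu^{z,\zeta})=\nabla_\zeta\Lambda$. The terms in $\log\varphi$ cancel by stationarity, so $\ell(z,\nu^{z,\zeta})=\zeta\cdot\nabla_\zeta\Lambda-\Lambda$.

At $\zeta=0$, both $\Lambda$ and $\nabla_\zeta\Lambda$ vanish, and the fast block of the Hessian is $Q_f(z)$. For $|\zeta|\le1$ the matrices lie in a compact set of irreducible matrices, on which the Perron--Frobenius eigenvalue is smooth. The $\zeta$-derivatives of $\Lambda$ up to order three are therefore bounded uniformly in $z$.

By (A5) and the inverse function theorem, there is $u_0>0$ with the following property. For $|u|\le u_0$ there is $\zeta=(\zeta^f,0)$, continuous in $(z,u)$ and with $|\zeta|\le K|u|$, such that the fast part of $\nabla_\zeta\Lambda(z,\zeta)$ equals $u$. Write $\mu^{z,u}$ for the corresponding control. Then $|W(z,\mu^{z,u})|\le K|u|$ and $\ell(z,\mu^{z,u})\le K|u|^2$.

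Take $r_0=(\sigma_2-\sigma_1)u_0$ and $u=e/(\sigma_2-\sigma_1)$, and put
\[
\nu'=\frac{\sigma_1}{\sigma_2}\,\nu+\Big(1-\frac{\sigma_1}{\sigma_2}\Big)\mu^{z,u}.
\]
Then $V_{\sigma_2}(z,\nu')=V_{\sigma_1}(z,\nu)+(\sigma_2-\sigma_1)W(z,\mu^{z,u})$, which gives the first two assertions. The third follows from the convexity of $\ell(z,\cdot)$. \qed

\begin{thebibliography}{99}
\bibitem{BCG} M. Bardi, A. Cesaroni and D. Ghilli. Large deviations for some fast stochastic volatility models by viscosity methods. arXiv:1405.3206, 2014.
\bibitem{Bor97} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.} 29:291--294, 1997.
\bibitem{BP} V. S. Borkar and S. Pattathil. Concentration bounds for two time scale stochastic approximation. arXiv:1806.10798, 2018.
\bibitem{CK} F. Colonius and W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{Csi} I. Csisz\'ar. The method of types. \emph{IEEE Trans. Inform. Theory} 44:2505--2523, 1998.
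\bibitem{Dup} P. Dupuis. Large deviations analysis of some recursive algorithms with state dependent noise. \emph{Ann. Probab.} 16:1509--1536, 1988.
\bibitem{DK} P. Dupuis and H. J. Kushner. Stochastic approximation and large deviations: upper bounds and w.p.1 convergence. \emph{SIAM J. Control Optim.} 27:1108--1135, 1989.
\bibitem{DS} P. Dupuis and K. Spiliopoulos. Large deviations for multiscale diffusion via weak convergence methods. \emph{Stochastic Process. Appl.} 122:1947--1987, 2012.
\bibitem{FB} F. Z. Faizal and V. S. Borkar. Functional central limit theorem for two timescale stochastic approximation. arXiv:2306.05723, 2023.
\bibitem{Gai} V. Gaitsgory. Suboptimization of singularly perturbed control systems. \emph{SIAM J. Control Optim.} 30:1228--1249, 1992.
\bibitem{HLLZ} Y. Han, X. Li, J. Liang and Z. Zhang. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070, 2024.
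\bibitem{HDE} J. Hu, V. Doshi and D. Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. arXiv:2401.09339, 2024.
\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529, 2025.
\bibitem{Kif} Y. Kifer. Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging. arXiv:0710.2405, 2007.
\bibitem{KT} V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.} 14:796--819, 2004.
\bibitem{KS} R. C. Kraaij and M. C. Schlottke. A large deviation principle for Markovian slow-fast systems. arXiv:2011.05686, 2020.
\bibitem{MP} A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.} 16:1671--1702, 2006.
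\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22:400--407, 1951.
\bibitem{SA} D. Sarkar and V. Aggarwal. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488, 2026.
\bibitem{SBM} R. Singh, V. S. Borkar and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
\bibitem{Tsi} J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16:185--202, 1994.
\bibitem{Whi} P. Whittle. Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. Ser. B} 17:235--242, 1955.
\end{thebibliography}
\end{document}
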